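# How Much Antagonism Does a Majority Relation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An antagonism is a subelection in which half of the voters rank the candidates in one order and the other half in the reverse order. We ask how large an antagonism an election must hide in order to have prescribed pairwise majorities. First, we show that every majority relation on $m\ge2$ candidates, with ties allowed, comes from an election whose antagonisms all have fewer than $12\lceil\log_2 m\rceil$ candidates. Second, we show that this is optimal up to a constant factor, whatever the number of voters. Tying all pairs requires an antagonism with at least $\frac14\ln m$ candidates, and almost all tournaments require one with at least $(\frac14-o(1))\ln m$. Finally, if antagonisms have at most $k$ candidates, with $k$ fixed and $m\to\infty$, then some pair is decided by a margin of at least $1/\lceil k/2\rceil-o(1)$, and this value is best possible.

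## 1 Introduction

Janeczko, Lang, Lisowski, and Szufa [10] proposed to study an election through the consistent subelections hidden in it. One of their notions is *antagonism*: Two equally large groups of voters rank some set of candidates in exactly opposite orders. An antagonism is found by inspecting individual ballots. Often, however, we only see the results of head-to-head contests. What do these results say about the antagonisms underneath?

Imagine a poll on a long menu, in which every comparison of two dishes ends in an exact tie. The simplest explanation is that there are two camps with opposite tastes. Must something of this kind be true? Or can a society be evenly split on every pair, although no two of its members are opposed on more than a handful of dishes?

The same question applies to any pattern of majorities. McGarvey [12] showed that every pattern occurs, using pairs of voters whose preferences cancel on all contests but one. The two voters in such a pair are opposed on $m-1$ of the $m$ candidates. We determine, up to a constant factor, how much of this antagonism is needed in the worst case.

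**Example 1.** Consider the following election:

$$
\begin{aligned}
v_1&: a\succ b\succ c\succ d, &\qquad v_3&: c\succ d\succ b\succ a,\\
v_2&: b\succ a\succ d\succ c, & v_4&: d\succ c\succ a\succ b.
\end{aligned}
$$

All six contests are tied, yet no vote is the reverse of another. Still, some antagonism remains: Voters $v_1$ and $v_3$ are opposed on $\{a,b,c\}$.

**Our Contribution.** We prove a version of McGarvey's theorem in which every antagonism has fewer than $12\lceil\log_2m\rceil$ candidates (Theorem 1). It realizes arbitrary rational margins up to a common positive factor. For tournaments, polynomially many voters suffice (Corollary 2).

Then, we show that a lack of antagonism forces a clear majority. If antagonisms have at most $k$ candidates and $\ln m>4k$, then some contest is won by a margin of at least $1/k-4/\ln m$ of the electorate (Theorem 3). This inequality and the lemma behind it give logarithmic lower bounds for tied elections and for almost all tournaments (Corollary 4 and Theorem 5). In tied elections, for $2\le k\le\frac18\ln m$, we also find an antagonism with $k$ candidates whose share of the voters is bounded below in terms of $k$ alone. Finally, for fixed $k$ and $m\to\infty$, we determine the forced margin exactly (Theorem 6).

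**Related Literature.** The classical measure of cost in McGarvey's theorem is the number of voters, which is $\Theta(m/\log m)$ in the worst case [7, 16]. See [4] for recent work on small electorates. Debord [5] extended the theorem to margins. To our knowledge, antagonism has not been studied as a cost.

The closest mathematical results concern a problem of Erdős and Hajnal [6] on paths in random subgraphs. For any infinite sequence of random variables $X_1,X_2,\dots$ with values in $\{1,\dots,k\}$, we have $\inf_{i<j}\Pr[X_i>X_j]\le\frac12(1-\frac1k)$. See Fremlin and Talagrand [8] and Berarducci, Majer, and Novaga [2, Lemma 3.2], as well as the related work of Trotter and Winkler [17]. This already implies that the antagonism of tied elections is unbounded, but it gives no rate.

Reiher, Rödl, Sales, and Schacht [14, Lemma 3.2] prove a finite version in the language of ordered graphs. For $m$ variables, their argument has an error term $O(k\log\log m/\log m)$, which would give a lower bound of order $\sqrt{\log m/\log\log m}$ for our problem. Our Lemma 3 has an error term $O(1/\log m)$ that does not depend on $k$, and Lemma 2 shows that no bound independent of $k$ can be of smaller order.

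Several of our tools have precedents. Hilbert's inequality is used to bound the discrepancy of the greater-than matrix [15], and a logarithmic loss between orderings and directed cuts appears in [3]. Ballots with three indifference classes can create majority cycles, while ballots with two cannot [18]. The proof of Theorem 6 rederives a special case of the description of invariant random orders by Jacka and Warren [9].

## 2 Antagonism and Majorities

We write $[t]$ for $\{1,\dots,t\}$.

**Elections.** An election $E=(C,V)$ has $m\ge2$ candidates and $n\ge1$ voters. Each voter $v$ has a strict ranking $\succ_v$ of $C$. A subelection is obtained by deleting some candidates and some voters.

**Majorities.** The *margin* of $x$ over $y$ is the fraction of voters preferring $x$ to $y$ minus the fraction preferring $y$ to $x$. For a random vote, we define margins in the same way, using probabilities. The *majority relation* contains $x\to y$ if this margin is positive. It is a *tournament* if no pair has margin zero. The election is *tied* if all margins are zero.

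**Antagonism.** Two rankings are *opposed* on a set of candidates if they disagree on every pair from this set. Let $\operatorname{an}(\succ,\succ')\ge1$ be the largest size of such a set, and let

$$\operatorname{an}(E)=\max_{u,v\in V}\operatorname{an}(\succ_u,\succ_v).$$

Following [10], an *antagonism* is a subelection whose voters form two groups of equal size, such that any two voters from different groups are opposed on all its candidates. We let $\text{Max-AN}(E,k)$ be the largest number of voters in an antagonism with $k$ candidates, or zero if there is none. For $k\ge2$, it is positive exactly when $k\le\operatorname{an}(E)$.

**Tiers.** When $C=[m]$, we call $1\succ2\succ\dots\succ m$ the *base ranking*. A function $f\colon[m]\to[k]$ defines a *$k$-tier vote* $\succ_f$. It lists the candidates by increasing value of $f$ and follows the base ranking within each tier. Such votes are inverse riffle shuffles [1]. For $x<y$, we have $y\succ_f x$ if and only if $f(x)>f(y)$.

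Tiers and antagonism control each other. The first part of the next lemma is the standard longest-chain labeling.

**Lemma 1.**
*(a) If a vote $\succ_v$ is opposed to the base ranking on at most $k$ candidates, then there is $f_v\colon[m]\to[k]$ such that $f_v(x)>f_v(y)$ whenever $x<y$ and $y\succ_vx$.*

*(b) Two $k$-tier votes are opposed on at most $2k-1$ candidates.*

*Proof.* (a) Let $f_v(x)$ be the largest $j$ for which there are $x=x_1<\dots<x_j$ with $x_j\succ_v\dots\succ_vx_1$. Then $f_v(x)\in[k]$. If $x<y$ and $y\succ_vx$, we can prepend $x$ to any such sequence starting at $y$, so $f_v(x)>f_v(y)$.

(b) Suppose that $x_1\succ_f\dots\succ_fx_j$ and $x_j\succ_g\dots\succ_gx_1$. Along $x_1,\dots,x_j$, the function $f$ is nondecreasing and $g$ is nonincreasing. They cannot both stay constant in one step, since both votes would then follow the base ranking on that pair. Hence $f-g$ is strictly increasing, and it has only $2k-1$ possible values. ∎

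## 3 Realizing Majority Relations

We first construct elections with little antagonism, and then prove the lower bounds.

### 3.1 Logarithmic Antagonism Suffices

Votes with few tiers favor the base ranking on all pairs that share a tier. The main step is to overturn this advantage by exactly the same amount on every pair.

**Lemma 2.** *Let $m\ge2$ and $L=\lceil\log_2m\rceil$. There is a random $6L$-tier vote, with rational probabilities, and a number $\gamma\ge1/(40L)$ such that the margin of $y$ over $x$ equals $\gamma$ for all $x<y$.*

*Proof.* Let $q=2L$. Identify candidate $x$ with the $L$-bit binary expansion of $x-1$, most significant bit first. For $\ell\in[L]$, we generate a vote *of level $\ell$* as follows, with all choices uniform and independent.

1. For each binary string $w$ of length $\ell-1$, choose $r_w\in\{0,1,2\}$.
2. If candidate $x$ begins with $w$ followed by the bit $b$, set $g(x)=(r_w-b)\bmod 3\in\{0,1,2\}$.
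3. For each $x$, choose $h(x)\in[q]$ and set $f(x)=q\,g(x)+h(x)\in[3q]$. The vote is $\succ_f$.

Take $x<y$ and let $s$ be the first position at which they differ. We compute the margin of $y$ over $x$ at level $\ell$.

- If $\ell<s$, then $g(x)=g(y)$. The events $h(x)<h(y)$ and $h(x)>h(y)$ cancel, so the margin is $-1/q$.
- If $\ell=s$, then $g(y)=(g(x)-1)\bmod3$. Thus $y$ wins with probability $2/3$, and the margin is $1/3$.
- If $\ell>s$, then $f(x)$ and $f(y)$ are independent and uniform in $[3q]$, so the margin is $-1/(3q)$.

Give level $\ell$ the weight $\theta^{\ell-1}$, where $\theta=(q+3)/(q+1)$. As $\theta-1=2/(q+1)$, the total weight is $\frac{q+1}2(\theta^L-1)$. The weighted sum of the margins is

$$
-\frac{q+1}{2q}(\theta^{s-1}-1)+\frac{\theta^{s-1}}3-\frac{q+1}{6q}(\theta^L-\theta^s)
=\frac{q+1}{6q}\Big(3-\theta^L+\theta^{s-1}\big(\theta+\tfrac{2q}{q+1}-3\big)\Big).
$$

The coefficient of $\theta^{s-1}$ vanishes, so the sum does not depend on the pair. If we choose a level with probability proportional to its weight, every pair has margin

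$$\gamma=\frac{3-\theta^L}{3q(\theta^L-1)}.$$

Finally, $1<\theta^L\le e^{2L/(2L+1)}<e$, so $\gamma>\frac{3-e}{6L(e-1)}>\frac1{40L}$. ∎

This random vote takes over the role of McGarvey's reversed ballots.

**Theorem 1.** *Let $m\ge2$, and let $w(x,y)=-w(y,x)\in[-1,1]$ be rational numbers, for distinct $x,y\in[m]$. There are a number $c>0$ and an election $E$ such that the margin of $x$ over $y$ is $c\,w(x,y)$ for all pairs, and*

$$\operatorname{an}(E)<12\lceil\log_2m\rceil .$$

*In particular, every asymmetric relation on $[m]$ is the majority relation of such an election.*

*Proof.* Let $\mathcal D_1$ be the distribution from Lemma 2. We define a distribution $\mathcal D_2$ of 3-tier votes. Choose a pair $\{x,y\}$ uniformly. With probability $(1+w(x,y))/2$, put $x$ in the first tier and $y$ in the second, and otherwise do the opposite. Put all other candidates in the third tier.

Let $P=\binom m2$ and $\kappa=\binom{m-2}2/P$, and fix $x<y$. The chosen pairs that contain $x$ but not $y$ cancel those that contain $y$ but not $x$. Those that contain neither favor $x$. Hence the margin of $y$ over $x$ under $\mathcal D_2$ is $w(y,x)/P-\kappa$.

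Use $\mathcal D_1$ with probability $\kappa/(\kappa+\gamma)$, and $\mathcal D_2$ otherwise. The margin of $y$ over $x$ becomes

$$\frac{\kappa\gamma+\gamma\,(w(y,x)/P-\kappa)}{\kappa+\gamma}=c\,w(y,x),\qquad\text{where } c=\frac{\gamma}{(\kappa+\gamma)P}.$$

All probabilities are rational, so they are the vote frequencies of a finite election $E$. Its votes have at most $6L$ tiers, and Lemma 1(b) gives $\operatorname{an}(E)\le12L-1$. For the last claim, take $w$ with values in $\{-1,0,1\}$. ∎

**Corollary 2.** *Every tournament on $m\ge2$ candidates is the majority relation of an election $E$ with $O(m^4\log^3m)$ voters and $\operatorname{an}(E)<12\lceil\log_2m\rceil$.*

*Proof.* Take $w=\pm1$ above. Since $\kappa,\gamma\le1$, we have $c\ge1/(40Lm^2)$. Sample $n=\lceil4c^{-2}\ln m\rceil$ votes independently from the election. By Hoeffding's inequality, a given arc fails to get a strict majority with probability at most $e^{-nc^2/2}\le m^{-2}$. So some sample realizes all arcs, and sampling cannot increase $\operatorname{an}(E)$. ∎

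### 3.2 Logarithmic Antagonism Is Necessary

We now show that substantially fewer tiers cannot overturn, or even tie, all pairs. We use Hilbert's inequality in the following form (see, e.g., [13]): If $A$ is the $m\times m$ matrix with zero diagonal and $A_{xy}=1/(y-x)$ for $x\ne y$, then $\|Az\|\le\pi\|z\|$ for all $z\in\mathbb R^m$. All norms are Euclidean.

**Lemma 3.** *Let $k\ge1$ and $m\ge2$ be integers with $\delta:=1/k-4/\ln m>0$. For every random function $f\colon[m]\to[k]$, there are $x<y$ such that*

$$\Pr[f(x)>f(y)]\le\frac{1-\delta}2 .$$

*Proof.* For $k=1$ the probability is zero, so assume that $k\ge2$. Then $\ln m>8$.

Let $T_{xy}=1/(y-x)$ for $x<y$, and $T_{xy}=0$ otherwise. We weight the pairs by the entries of $W=T^2$. This matrix is nonnegative, nonzero, and strictly upper triangular. It suffices to show that every fixed $f\colon[m]\to[k]$ satisfies

$$\Phi(f):=\sum_{x<y}W_{xy}\big(1-2\cdot[f(x)>f(y)]\big)\ \ge\ \delta\sum_{x<y}W_{xy}.\tag{1}$$

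Indeed, taking expectations in (1) yields a pair with $1-2\Pr[f(x)>f(y)]\ge\delta$.

Put $S=T+T^\top$ and note that $A=T-T^\top$. We have $W+W^\top=\frac12(S^2+A^2)$ and $W-W^\top=\frac12(SA+AS)$. Since $S$ is symmetric and $A$ is antisymmetric, all real vectors $z,z'$ satisfy

$$z^\top Wz=\tfrac14\big(\|Sz\|^2-\|Az\|^2\big),\tag{2}$$

$$z^\top Wz'-z'^\top Wz=\tfrac12\big(\langle Sz,Az'\rangle-\langle Sz',Az\rangle\big).\tag{3}$$

Let $e_i$ be the indicator vector of $f^{-1}(i)$, and let $Q=\sum_{i=1}^k\|Se_i\|^2$. Splitting the pairs according to their tiers gives

$$\Phi(f)=\sum_ie_i^\top We_i+\sum_{i<j}\big(e_i^\top We_j-e_j^\top We_i\big).$$

By (2), Hilbert's inequality, and $\sum_i\|e_i\|^2=m$, the first sum is at least $\frac14(Q-\pi^2m)$. By (3), the second sum equals

$$\frac12\sum_i\langle Se_i,A\sigma_i\rangle,\qquad\text{where }\sigma_i=\sum_{j>i}e_j-\sum_{j<i}e_j .$$

As $\|\sigma_i\|\le\sqrt m$, its absolute value is at most $\frac\pi2\sqrt m\sum_i\|Se_i\|\le\frac\pi2\sqrt{kmQ}$. Therefore

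$$4\Phi(f)\ge Q-2\pi\sqrt{kmQ}-\pi^2m.\tag{4}$$

Next, we show that $Q$ is large. Let $\mathbf 1=\sum_ie_i$ be the all-ones vector and let $H=\frac12+\dots+\frac1m$. Then $\mathbf 1^\top S\mathbf 1=2\sum_{d=1}^{m-1}\frac{m-d}d=2mH$. Two applications of the Cauchy–Schwarz inequality give

$$kQ\ge\|S\mathbf 1\|^2\ge\frac{(\mathbf 1^\top S\mathbf 1)^2}m=4mH^2.\tag{5}$$

Substituting $m\le kQ/(4H^2)$ into (4), we obtain

$$4\Phi(f)\ge kQ\Big(\frac1k-\frac\pi H-\frac{\pi^2}{4H^2}\Big).$$

We have $H\ge\ln m-\frac12\ge\frac{15}{16}\ln m>7.5$, so

$$\frac\pi H+\frac{\pi^2}{4H^2}\le\frac{16}{15}\cdot\frac{\pi+\pi^2/30}{\ln m}<\frac4{\ln m}.$$

Using (5) and then (2), we conclude that $4\Phi(f)\ge\delta kQ\ge\delta\|S\mathbf 1\|^2\ge4\delta\,\mathbf 1^\top W\mathbf 1$. This is (1). ∎

By Lemma 2, with $k=6L$, the term $4/\ln m$ cannot be replaced by any function of $m$ that is smaller than $1/(6\lceil\log_2m\rceil)$.

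**Theorem 3.** *Let $E$ be an election with $m$ candidates, and let $k$ be a positive integer with $\ln m>4k$. Suppose that a ranking $\succ$ satisfies $\operatorname{an}(\succ,\succ_v)\le k$ for all voters $v$. Then there are candidates $x\succ y$ such that the margin of $x$ over $y$ is at least $1/k-4/\ln m$. If $\operatorname{an}(E)\le k$, this applies to the ranking of any voter.*

*Proof.* Rename the candidates so that $\succ$ is the base ranking. Apply Lemma 3 to the function $f_v$ from Lemma 1(a), with $v$ a uniformly random voter. For the resulting pair $x<y$, at most a $(1-\delta)/2$ fraction of the voters prefer $y$ to $x$. ∎

We can now answer the question about the tied poll. The antagonism it must hide is not confined to two exceptional voters.

**Corollary 4.** *Every tied election $E$ with $m$ candidates and $n$ voters satisfies $\operatorname{an}(E)\ge\frac14\ln m$. Moreover, for every integer $k$ with $2\le k\le\frac18\ln m$,*

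$$\text{Max-AN}(E,k)\ge2e^{-10k^2}n .$$

*Proof.* The first claim follows from Theorem 3, as no margin is positive.

For the second claim, keep only $m_0=\lceil e^{8k}\rceil\le m$ candidates. Fix a voter $u$, and let $\beta$ be the fraction of voters who are opposed to $u$ on some $k$ of these candidates. The other voters include $u$. By Theorem 3, the subelection that they form has a margin of at least $1/(2k)$ on some pair. This pair is tied in $E$, so $(1-\beta)/(2k)\le\beta$, that is, $\beta\ge1/(2k+1)$.

Thus at least $n^2/(2k+1)$ ordered pairs of voters are opposed on some $k$ of the retained candidates. There are at most $m_0^k$ sequences of $k$ such candidates. Hence some sequence is ranked in its order by $n_1$ voters and in reverse by $n_2$ voters, where $n_1n_2\ge n^2/((2k+1)m_0^k)$. Since $n_1,n_2\le n$ and $m_0\le2e^{8k}$, we get

$$\min(n_1,n_2)\ge\frac n{(2k+1)2^ke^{8k^2}}\ge e^{-10k^2}n .$$

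We select $\min(n_1,n_2)$ voters from each of the two groups. ∎

Exact ties may look like a very special requirement. However, a typical tournament obeys asymptotically the same lower bound, even though we are free to choose its margins.

**Theorem 5.** *Fix $0<\varepsilon<\frac14$. As $m\to\infty$, only a vanishing fraction of the tournaments on $[m]$ are majority relations of elections $E$ with $\operatorname{an}(E)\le(\frac14-\varepsilon)\ln m$.*

*Proof.* Let $b=\lceil(\ln m)^8\rceil$ and $\Delta=b^{3/2}\sqrt{2\ln m}$. Call a tournament *balanced* if, for all disjoint sets $X,Y$ of at most $b$ candidates each, the number of arcs from $Y$ to $X$ is within $\Delta$ of $|X||Y|/2$. By Hoeffding's inequality, a uniformly random tournament violates this for given $X,Y$ with probability at most $2e^{-2\Delta^2/b^2}=2m^{-4b}$. There are at most $(m+1)^{2b}$ choices of $X,Y$, so almost all tournaments are balanced.

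Suppose that the majority relation of $E$ is a balanced tournament and that $k=\operatorname{an}(E)\le(\frac14-\varepsilon)\ln m$. Rename the candidates so that some voter has the base ranking, and take the functions $f_v$ from Lemma 1(a). Let $I_1,\dots,I_M$ be consecutive intervals of $b$ candidates, where $M=\lfloor m/b\rfloor$. Choose a voter $v$ and candidates $x_s\in I_s$ uniformly and independently, and let $F(s)=f_v(x_s)$. This is a random function from $[M]$ to $[k]$.

Fix $s<t$, and define

$$B=\{(x,y)\in I_s\times I_t: y\to x\},\qquad D_v=\{(x,y)\in I_s\times I_t:f_v(x)>f_v(y)\}.$$

Each pair in $B$ belongs to $D_v$ for a majority of the voters. Also, $D_v$ is a disjoint union of $k-1$ sets of the form $X\times Y$, one for each value $f_v(x)\ge2$. As the tournament is balanced,

$$\frac12\Big(\frac{b^2}2-\Delta\Big)\le\frac{|B|}2\le\mathbb E\,|B\cap D_v|\le\frac{\mathbb E\,|D_v|}2+(k-1)\Delta .$$

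It follows that $\Pr[F(s)>F(t)]=\mathbb E|D_v|/b^2\ge\frac12-2k\Delta/b^2$ for all $s<t$.

We have $\ln M=(1-o(1))\ln m$, so Lemma 3 applies to $F$ for large $m$. It gives

$$\frac1k-\frac4{\ln M}\le\frac{4k\Delta}{b^2}\le\sqrt2\,(\ln m)^{-5/2}.$$

The left-hand side is at least $(16\varepsilon-o(1))/\ln m$, a contradiction for large $m$. ∎

### 3.3 Bounded Antagonism

Theorem 3 only compares the voters with one fixed ranking. When all pairs of voters are restricted, a margin of up to twice that size is eventually forced. Let $\mu_k(m)$ be the infimum of the largest margin, over all elections $E$ with $m$ candidates and $\operatorname{an}(E)\le k$.

**Theorem 6.** *For every fixed integer $k\ge1$,*

$$\lim_{m\to\infty}\mu_k(m)=\frac1{\lceil k/2\rceil}.$$

*Proof Sketch.* Let $a=\lceil k/2\rceil$. Placing the candidates independently and uniformly in $a$ tiers attains the bound. Conversely, Ramsey's theorem reduces the problem to a limit in which each voter scores the candidates independently and breaks ties by the base ranking. If $a+1$ different scores are available, then two voters are opposed on $2a+1$ candidates. Otherwise, two candidates receive the same score with probability at least $1/a$, and this probability is the margin. The complete proof is in Appendix A. ∎

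For instance, if no two voters rank any triple in opposite orders, then, as $m\to\infty$, some contest is decided almost unanimously.

## 4 Summary and Future Work

We measured the cost of a majority relation by the largest antagonism needed to produce it. This cost is $O(\log m)$ for all relations, and $\Theta(\log m)$ for the all-tie relation and for almost all tournaments. For bounded antagonism, we found the exact limit of the margin that it forces.

Several quantitative questions remain. The constants in Theorem 1 and Corollary 4 do not match, and our proof of Theorem 6 gives no rate of convergence. We do not know whether the fraction $e^{-O(k^2)}$ in Corollary 4 can be raised to $k^{-O(k)}$, which would match the fraction $2/k!$ of the election containing every ranking once. It would also be interesting to know whether logarithmic antagonism is compatible with the optimal number $O(m/\log m)$ of voters.

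## A Missing Proof of Theorem 6

We use the theorem of de Finetti and Ryll-Nardzewski [11, Theorem 1.1]: If all infinite subsequences of a sequence of real random variables have the same distribution, then there is a random probability measure $\nu$ such that, conditionally on $\nu$, the variables are independent with law $\nu$.

*Proof.* Let $a=\lceil k/2\rceil$, so that $2a-1\le k\le2a$. Consider the election with one vote $\succ_f$ for each $f\colon[m]\to[a]$. The margin of $x$ over $y$ is $1/a$ for all $x<y$, and Lemma 1(b) gives $\operatorname{an}(E)\le k$. Hence $\mu_k(m)\le1/a$.

For the converse, suppose that for some $\mu<1/a$ there are elections with arbitrarily many candidates, with $\operatorname{an}(E)\le2a$, and with all margins at most $\mu$. In each of them, name the candidates so that some voter has the base ranking.

**Passing to a Limit.** On candidates $x_1<\dots<x_\ell$, a uniformly random voter induces a random ranking of the indices $[\ell]$. Color the tuple by the distribution of this ranking, with all probabilities rounded down to multiples of $1/N$. For every $N$, Ramsey's theorem gives $N$ candidates in one of our elections such that, for each $\ell\le N$, all their increasing $\ell$-tuples have the same color.

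Pass to a subsequence of values of $N$ along which, for every $\ell$, the distribution on the first $\ell$ selected candidates converges. The limits are consistent, so they define a random linear order $\succ$ on $\mathbb N$. It has the following properties.

1. The distribution of the ranking induced on an increasing $\ell$-tuple depends only on $\ell$.
2. A ranking of $[2a+1]$ and its reverse cannot both have positive probability, as both would then occur in one of our elections.
3. Almost surely, there are no $x_1<\dots<x_{2a+1}$ with $x_{2a+1}\succ\dots\succ x_1$, as each of our elections contains the base ranking.
4. $\Pr[1\succ2]-\Pr[2\succ1]\le\mu$.

**Scores.** Fix $x$. By Property 1, the cited theorem applies to the indicators of the events $z\succ x$, for $z>x$. So the limit

$$U_x=\lim_{N\to\infty}\frac{|\{z\le N:z\succ x\}|}N$$

exists almost surely. We call it the *score* of $x$. By transitivity, $U_x<U_y$ implies $x\succ y$.

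Deleting finitely many candidates does not change the remaining scores. Thus, applying Property 1 to the sequence $x_1,\dots,x_\ell,x_\ell+1,x_\ell+2,\dots$, we obtain:

$(*)$ The joint distribution of the scores and the ranking of an increasing $\ell$-tuple depends only on $\ell$.

In particular, conditionally on some random measure $\nu$, the scores are independent with law $\nu$.

**Equal Scores.** For $z\ge3$, let $B_z$ be the event that $U_1=U_2$ and $z$ is ranked between $1$ and $2$. By $(*)$, these events have the same probability. The limiting fraction of candidates ranked between $1$ and $2$ is $|U_1-U_2|$. Averaging over $z$ and using bounded convergence, we get $\Pr[B_z]=0$. By $(*)$ again, almost surely no candidate is ranked between two earlier candidates that have equal scores.

Call $z$ *high* if it is ranked above some earlier candidate with score $U_z$. By the previous paragraph, it is then ranked above all earlier candidates with that score. Hence the high candidates with a given score are ranked in reverse order, and Property 3 allows at most $2a$ of them.

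Consequently, there are at most $2aN$ pairs $x<z\le N$ with $U_x=U_z$ and $z\succ x$. Taking expectations and using $(*)$ gives

$$\binom N2\Pr[U_1=U_2\text{ and }2\succ1]\le2aN$$

for all $N$, so this probability is zero. Thus, almost surely, $\succ$ lists the candidates by increasing score and breaks ties by the base ranking.

**Counting the Scores.** Suppose that, with positive probability, the support of $\nu$ has at least $a+1$ points. For such a $\nu$, choose disjoint intervals $J_1<\dots<J_{a+1}$ of positive measure, and take any $f\colon[2a+1]\to[a+1]$. With positive conditional probability, $U_x\in J_{f(x)}$ for all $x\in[2a+1]$. Given this, the scores within each tier are independent and identically distributed, and different tiers are independent. So, with positive probability, the scores are nondecreasing in $x$ within every tier. In that case, the ranking of $[2a+1]$ is $\succ_f$.

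Hence every $(a+1)$-tier vote on $[2a+1]$ has positive probability. However, the two votes with tiers

$$\{a+1\},\{a\},\dots,\{2\},\{1,a+2,\dots,2a+1\}$$

and

$$\{2a+1\},\{2a\},\dots,\{a+2\},\{1,2,\dots,a+1\}$$

have $a+1$ tiers each and are reverses of each other. This contradicts Property 2.

Therefore $\nu$ is almost surely supported on at most $a$ points, and the Cauchy–Schwarz inequality gives $\Pr[U_1=U_2]\ge1/a$. The events $U_1<U_2$ and $U_2<U_1$ are equally likely, so

$$\Pr[1\succ2]-\Pr[2\succ1]=\Pr[U_1=U_2]\ge\frac1a>\mu .$$

This contradicts Property 4. ∎
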